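# Beyond Linear IRM: Invariance by Calibration Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that invariant risk minimization (IRM) over ReLU networks of unrestricted width and depth recovers the causal predictor from finitely many environments, at the population level. Arjovsky et al. (2019) asked for a general position condition for nonlinear IRM that holds almost everywhere. We give one for their regression model, with the linear observation map replaced by an unknown and possibly non-injective ReLU network, assuming that one training environment has Gaussian latents. For $d$ latent variables, $\lceil d/2\rceil+1$ generic environments suffice, and no smaller number does.

The proof rests on a rigidity theorem: *a ReLU network that is calibrated on linear-Gaussian data is affine.* We also show that the ReLU head is essential, since with affine heads no finite number of environments suffices. When the variance is calibrated as well as the mean, recovery extends to nonlinear causal mechanisms and Gaussian mixtures, and needs no environment labels.

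## 1 Introduction

Invariance is a basic route to out-of-distribution generalization. IRM [2] seeks a representation $\Phi$ on which a single head $w$ is optimal in every training environment. It succeeds when these constraints remove all predictors that exploit spurious correlations. The central question is how many environments that takes.

The original guarantee covers only linear representations. Arjovsky et al. [2] introduce a *linear general position* condition, show that it holds almost everywhere, and deduce that linearly many environments suffice. They leave open whether a nonlinear counterpart exists (their §4.2) and what is gained by allowing nonlinear heads (their §3.3). If each environment removed only a bounded number of degrees of freedom, the number of environments would grow with the number of weights. No finite number would then serve all networks.

A single Gaussian environment removes all nonlinear degrees of freedom. When the head is optimal among ReLU networks, the predictor $f=w\circ\Phi$ is calibrated: $\mathbb E[Y\mid f(X)]=f(X)$. We show that calibration of a piecewise-affine function forces equality in the Gaussian Poincaré inequality. The predictor is therefore affine in the latent variables, however nonlinear it is in the observations. Only $d+1$ coefficients remain to be determined.

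**Table 1.** What is needed to recover the causal predictor with ReLU networks of any size.

| Constraint | Mechanism of $Y$ in the latents | Latent laws | Number needed | Ref. |
|---|---|---|---|---|
| optimal affine head | linear | Gaussian | no finite number of environments | Prop. 9 |
| optimal ReLU head | linear | one Gaussian, the rest arbitrary | exactly $\lceil d/2\rceil+1$ environments | Thm. 6, Props. 7–8 |
| calibrated mean and variance | piecewise affine | Gaussian mixtures | at most $d+1$ components, which may be unlabelled | Thm. 10 |

**Contributions.**

1. *Calibration rigidity.* Calibrated ReLU networks on linear-Gaussian data are affine. *Takeaway:* no condition on the architecture or the weights is needed.
2. *General position for nonlinear IRM.* We give a condition on first and second moments, and the exact number of environments at which it becomes generic. *Takeaway:* larger networks need no additional environments.
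3. *A separation between heads.* *Takeaway:* ReLU heads succeed where the usual IRMv1 penalty fails for every finite number of environments.
4. *Nonlinear mechanisms.* *Takeaway:* under variance calibration, each hidden mixture component does the work of an environment.

## 2 Related Work

**Linear invariance.** Following invariant causal prediction [14], guarantees for linear predictors were proved in [2, 15, 16]. Wald et al. [16] identify invariance with multi-domain calibration. They show that calibrated *linear* predictors discard spurious features in linear-Gaussian models. Their regression theorem and Theorem 9 of [2] are the closest earlier results. Algorithms other than IRM need fewer environments in linear classification models [5, 17].

**Nonlinear invariance.** Ahuja et al. [1] treat polynomial models by imposing general position on a vector of monomials, so their bound grows with the number of monomials. Kamath et al. [11] give positive results on finite sample spaces and show that linear heads can fail there. Rosenfeld et al. [15] construct nonlinear predictors that nearly satisfy the IRM penalty yet fail out of distribution. Proposition 9 is an exact version of that phenomenon for regression. Other approaches select among observed variables [8, 9], or first identify the latents under an injective observation map [13]. To our knowledge, no earlier recovery guarantee covers unmodified IRM over all ReLU networks.

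**Piecewise-affine images of Gaussians.** Kivva et al. [12] and Wu [18] identify decoders by expanding the output density locally into Gaussian terms, continuing analytically, and matching the terms. We use the chamber-by-chamber form of this matching from [18]. There the affine pieces are invertible, and the Gaussian terms have constant coefficients. A scalar predictor collapses $d-1$ dimensions, which turns the coefficients into iterated integrals. We must also allow different pieces to produce the same Gaussian term, because the learner chooses the network.

**Classical tools.** Independence of iterated integrals goes back to Chen [4]. We prove the version we need by the argument of Deneufchâtel et al. [7], together with Liouville's argument for the Gaussian integral. The Hermite proof of the Gaussian Poincaré inequality and its equality case is that of Chernoff [6].

## 3 Setup and preparations

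### 3.1 Networks and environments

**Definition 3.1 (PWA map).** A map on $\mathbb R^n$ is *piecewise affine* (PWA) if it is continuous and is affine on each of finitely many *cells*. The cells are full-dimensional polyhedra with disjoint interiors that cover $\mathbb R^n$.

PWA maps are Lipschitz and closed under composition. Any finite family of them admits common cells. They are exactly the maps computed by ReLU networks [3].

**Definition 3.2 (Environments).** Let $Z=(Z_1,Z_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}=\mathbb R^d$. Fix $\gamma\in\mathbb R^{d_1}\times\{0\}$ and a PWA map $S:\mathbb R^d\to\mathbb R^D$, and put
$$Y=\gamma\cdot Z+\varepsilon,\qquad X=S(Z).\tag{1}$$
We assume that some PWA function $f^*$, the *causal predictor*, satisfies $f^*(S(z))=\gamma\cdot z$.

An *environment* is a law of $(Z,\varepsilon)$ with finite second moments, with $\operatorname{Cov}(Z)\succ0$, and with $\varepsilon$ centred and independent of $Z_1$. It is *Gaussian* if $(Z,\varepsilon)$ is a nondegenerate Gaussian vector.

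The spurious block $Z_2$ may depend on $(Z_1,\varepsilon)$ in any way. For linear $S$, this is the model of [2, Theorem 9]. The *moments* of environment $e$ are
$$\theta_e=(\mu_e,\Sigma_e,\kappa_e)=\bigl(\mathbb E_eZ,\ \operatorname{Cov}_e(Z),\ \operatorname{Cov}_e(Z,\varepsilon)\bigr).$$
They range over $\Theta=\mathbb R^d\times\{\Sigma\succ0\}\times(\{0\}\times\mathbb R^{d_2})$, which carries Lebesgue measure. Every point of $\Theta$ is realized by a Gaussian environment.

### 3.2 Invariant risk minimization

Write $R_e(f)=\mathbb E_e(Y-f(X))^2$. Given environments $1,\dots,N$, *ReLU-IRM* is the program
$$\min_{\Phi,w}\ \sum_e R_e(w\circ\Phi)\quad\text{subject to}\quad w\in\arg\min_{\bar w}R_e(\bar w\circ\Phi)\ \text{ for every }e.\tag{2}$$
Here $\Phi,w,\bar w$ range over all PWA maps, and $\Phi$ may have any output dimension. A predictor is *feasible* if it equals $w\circ\Phi$ for a pair satisfying the constraints. We identify predictors that agree on $S(\mathbb R^d)$.

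**Lemma 1 (Feasibility is calibration; cf. [16]).** *A PWA predictor $f$ is feasible if and only if $\mathbb E_e[Y\mid f(X)]=f(X)$ almost surely for every $e$.*

### 3.3 Chambers and Gaussian sections

Conditioning on the output of a network slices each cell by a moving hyperplane. The following functions describe the slices.

Let $\mathcal Q=\{\alpha t^2+\beta t:\alpha>0,\ \beta\in\mathbb R\}$. For finite words $\omega$ with letters in $\mathcal Q$, define the entire functions
$$J_\varnothing=1,\qquad J_{q\omega}(t)=\int_0^t e^{-q(s)}J_\omega(s)\,ds.$$
Let $\mathcal J$ be their real span, and let
$$\mathcal A=\operatorname{span}\{e^{-q}J_\omega:q\in\mathcal Q\cup\{0\}\}.$$
The space $\mathcal A$ is closed under multiplication by univariate Gaussian densities.

**Lemma 2 (Gaussian sections).** *Let $U\sim\mathcal N(0,I_n)$ and $\beta\in\mathbb R^n$. Let $K(t)=\{u:\nu_i\cdot u\le\ell_i(t)\text{ for all }i\}$, for finitely many vectors $\nu_i$ and affine functions $\ell_i$. Put*
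$$G_p(t)=\mathbb E\bigl[(\beta\cdot U)^p\,\mathbf 1\{U\in K(t)\}\bigr].$$
*After finitely many points are removed, $\mathbb R$ splits into open intervals, called chambers. On each chamber, $G_0$, $G_1$ and $G_2$ agree with elements of $\mathcal J$, $\mathcal A$ and $\mathcal A+t\mathcal A$, respectively.*

**Lemma 3 (Independence).** *The functions $t^pe^{-q(t)}J_\omega(t)$, indexed by integers $p\ge0$, exponents $q\in\mathcal Q\cup\{0\}$ and words $\omega$, are linearly independent on every open interval.*

## 4 Theoretical results

Appendix A contains the complete proofs, except those of Lemmas 2 and 3, which are in Appendix B. Examples are in Appendix C.

**Proof strategy.** On each chamber, calibration is a linear identity among the functions of Lemma 3. Cell boundaries contribute only to the lower powers of $t$. The highest power therefore gives a separate identity that involves only the slopes of the cells. For the mean, this identity yields equality in the Poincaré inequality. For the variance, it is a vanishing sum of squares.

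### 4.1 Calibration rigidity

**Lemma 4 (Balance).** *Let $V$ have law $\sum_k\pi_k\mathbb P_k$, a finite mixture of nondegenerate Gaussians with positive weights. Let $F,r,M$ be real PWA functions with common cells $P_j$. Let $F_j,r_j$ be the affine functions that agree with $F,r$ on $P_j$, and set*
$$c_{jk}=\operatorname{Cov}_k\bigl(r_j(V),F_j(V)\bigr).$$

*(a) If $\mathbb E[r(V)\mid F(V)]=0$, then $\sum_{j,k}\pi_k\,c_{jk}\,\mathbb P_k(P_j)=0$.*

*(b) If $\mathbb E[r(V)^2-M(V)\mid F(V)]=0$, then $c_{jk}=0$ for all $j,k$.*

The covariance $c_{jk}$ is taken under the whole Gaussian $\mathbb P_k$, without restriction to the cell.

**Theorem 5 (Calibration rigidity).** *Let $Z$ be a nondegenerate Gaussian vector, and let $Y$ be integrable with $\mathbb E[Y\mid Z]$ affine in $Z$. If $F$ is PWA and $\mathbb E[Y\mid F(Z)]=F(Z)$, then $F$ is affine.*

*Proof sketch.* Whiten $Z$ and let $\beta$ be the slope of $\mathbb E[Y\mid Z]$. Balance gives $\mathbb E|\nabla F|^2=\beta\cdot\mathbb E\nabla F$. Integration by parts and calibration turn the right side into $\operatorname{Var}F$. Only affine functions satisfy $\mathbb E|\nabla F|^2=\operatorname{Var}F$. ∎

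### 4.2 Recovery of the causal predictor

If an affine function $a\cdot z+b$ is calibrated in environment $e$, its residual is centred and uncorrelated with it:
$$(\gamma-a)\cdot\mu_e-b=0,\qquad a^\top\bigl(\Sigma_e(\gamma-a)+\kappa_e\bigr)=0.\tag{3}$$

**Condition (MGP) (Moment general position).** Every $(a,b)\in\mathbb R^{d+1}$ that solves (3) for all training environments has $a\in\{0,\gamma\}$.

This condition involves neither the observation map nor any network.

**Theorem 6 (Recovery).** *Assume (MGP), and assume that at least one training environment is Gaussian. Then every feasible predictor is either $f^*$ or constant, and $f^*$ is the unique predictor solving ReLU-IRM.*

*Proof sketch.* In the Gaussian environment, Theorem 5 makes $f\circ S$ affine. Condition (MGP) then determines its slope. ∎

**Proposition 7 (Genericity).**

*(a) If $N\ge\lceil d/2\rceil+1$, then (MGP) holds for almost every $(\theta_1,\dots,\theta_N)\in\Theta^N$.*

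*(b) Fix $u\in\mathbb R^d$ and $N\ge d+1$. For almost every $(\Sigma_e,\kappa_e)_{e\le N}$, each common solution of the equations $a^\top(\Sigma_e(u-a)+\kappa_e)=0$ lies in $\{0,u\}$.*

Taking $u=\gamma$ in (b) shows that $d+1$ environments suffice even when the means do not vary.

**Proposition 8 (Sharpness).** *Let $S$ be the identity, $\gamma\ne0$, $d_2\ge1$ and $1\le N\le\lceil d/2\rceil$. For all moments in some nonempty open subset of $\Theta^N$, Gaussian environments admit a feasible predictor with lower risk than $f^*$ in every training environment.*

No function of $Z_1$ alone has lower risk than $f^*$. On this open set, every solution of ReLU-IRM therefore uses $Z_2$.

**Remark 4.1 (Linear general position already suffices).** For centred latents, the degree-one condition of [2] requires the vectors $\Sigma_ex-\kappa_e$ to span $\mathbb R^d$ for every $x\ne0$. Taking $x=a-\gamma$ shows that it implies (MGP).

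### 4.3 Affine heads

The IRMv1 penalty of [2] vanishes when $\mathbb E_e[(Y-f)f]=0$ for every $e$. This constraint is too weak, even when an intercept is also fitted.

**Proposition 9 (No finite number suffices).** *Let $S$ be the identity and $\gamma\ne0$. Take any finite number of Gaussian environments with $\kappa_e\ne0$ and pairwise distinct laws of $Z$. Then some PWA function $f$ satisfies, for every $e$,*
$$\mathbb E_e[Y-f]=0,\qquad \mathbb E_e[(Y-f)f]=0,\qquad R_e(f)<R_e(f^*).$$

**Remark 4.2 (Where the ReLU head is used).** The proof of Theorem 6 uses optimality among ReLU heads in just one Gaussian environment. In all the others, optimality among affine heads is enough.

### 4.4 Nonlinear mechanisms and hidden environments

We now replace the first equation of (1) by
$$Y=g(Z)+\varepsilon,$$
where $g$ is any PWA function of $z_1$ alone, and $g=f^*\circ S$ for some PWA function $f^*$. Each training environment is a finite mixture of Gaussian environments that share the same $\operatorname{Var}\varepsilon$. The components are not observed.

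Following the regression notion of [16], call $f$ *variance-calibrated* if for each $e$ there is a PWA function $v_e$ with
$$\mathbb E_e[Y\mid f(X),v_e(X)]=f(X),\qquad \operatorname{Var}_e\bigl(Y\mid f(X),v_e(X)\bigr)=v_e(X).$$

**Theorem 10 (Recovery without labels).** *Suppose that the training environments have at least $d+1$ mixture components in total. For almost every choice of the component moments $(\Sigma_k,\kappa_k)$, and for all component means and positive weights:*

1. *for every variance-calibrated PWA predictor $f$, the function $f\circ S$ depends on $z_1$ alone;*
2. *$f^*$ is the unique minimizer of $\sum_eR_e$ among these predictors.*

*A single training environment is allowed.*

*Proof sketch.* Lemma 4(b) gives one equation for each cell and each component. By Proposition 7(b), the gradient of $f\circ S$ on each cell is $0$ or $\nabla g$. ∎

### 4.5 Stability

We return to model (1). Let $\operatorname{Cal}_e(f)$ be the smooth calibration error [10], that is, the supremum of $|\mathbb E_e[(Y-f)\psi(f)]|$ over 1-Lipschitz functions $\psi:\mathbb R\to[-1,1]$. Put
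$$\Delta(f)=\sum_e\operatorname{Cal}_e(f)+\Bigl(\sum_e\bigl(R_e(f)-R_e(f^*)\bigr)\Bigr)_+.$$

**Proposition 11 (Stability).** *Assume the hypotheses of Theorem 6. Let $f_n$ be ReLU networks with a common architecture and uniformly bounded parameters. If $\Delta(f_n)\to0$, then $f_n\to f^*$ in $L^2$ in every training environment.*

The required tolerance may depend on the architecture, but the same environments serve every architecture.

## 5 Conclusion and prospects

One Gaussian environment reduces IRM over all ReLU networks to a problem in $d+1$ unknowns. This gives a general position condition for nonlinear IRM, together with the exact number of environments at which it becomes generic.

**Genericity.** Only the moments of the environments need to be generic. The exceptional set does not depend on the observation map or on the learner's network.

**Necessity and prospects.** Theorem 5 fails if continuity, piecewise affinity or Gaussianity is dropped (Appendix C). We do not know whether mean calibration alone is enough in Theorem 10.

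**Limitations.** We treat the squared loss and global solutions of population problems. Classification, smooth activations and heads outside the ReLU class are not covered. Proposition 11 gives no rate, and we make no claim about optimization.

## A Proofs of main results

### Lemma 1 (Feasibility is calibration)

A calibrated $f$ is feasible, with $\Phi=f$ and $w$ the identity.

Conversely, let $f=w\circ\Phi$ be feasible, and let $\psi:\mathbb R\to\mathbb R$ be PWA with compact support. The head $w+s\,\psi\circ w$ is PWA for every $s$. Differentiating its risk at $s=0$ gives $\mathbb E_e[(Y-f)\psi(f)]=0$. These functions $\psi$ are uniformly dense in $C_c(\mathbb R)$. Hence the finite signed measure $B\mapsto\mathbb E_e[(Y-f)\mathbf 1\{f\in B\}]$ is zero. ∎

### Lemma 4 (Balance)

If $F_j$ is constant, then $c_{jk}=0$. Such a cell contributes only a point mass to the signed measures below. All sums in this proof run over the remaining cells.

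**Step 1: One cell and one component.** Under $\mathbb P_k$, write $V$ as an invertible affine image of a standard Gaussian $W$. Then
$$T:=F_j(V)=m+a\cdot W,\qquad s:=|a|^2>0.$$
Decompose $W=(T-m)a/s+U$, where $U$ is standard Gaussian on $a^\perp$ and independent of $T$. The event $V\in P_j$ becomes $U\in K(T)$, with $K$ of the form in Lemma 2. Moreover,
$$r_j(V)=\lambda T+\rho+\beta\cdot U,\qquad\lambda=c_{jk}/s,$$
for some $\rho\in\mathbb R$ and $\beta\in a^\perp$.

The density of $T$ is $\varphi_{m,s}=C_{m,s}e^{-q}$, where $q(t)=t^2/(2s)-mt/s$. The exponent $q\in\mathcal Q$ determines $(m,s)$. With $G_p$ as in Lemma 2,
$$\int\varphi_{m,s}\,G_0\,dt=\mathbb P_k(P_j)>0.\tag{4}$$
We suppress the dependence of these objects on $(j,k)$. We choose chambers common to all the finitely many sections that occur.

**Step 2: Part (a).** The signed measure $B\mapsto\mathbb E[r\,\mathbf 1\{F\in B\}]$ is zero, and so is the density of its absolutely continuous part. On every chamber, therefore,
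$$\sum_{j,k}\pi_k\,\varphi_{m,s}\bigl[(\lambda t+\rho)G_0+G_1\bigr]=0.$$
By Lemma 2, we have $\varphi_{m,s}(\rho G_0+G_1)\in\mathcal A$ and $t\varphi_{m,s}G_0\in te^{-q}\mathcal J$. Lemma 3 separates the terms of degree one in $t$, and then separates the different exponents $q$. Thus, for each value of $(m,s)$,
$$\sum_{(j,k)\text{ with this }(m,s)}\pi_k\,\lambda\,G_0=0$$
on every chamber. Multiply by $s\varphi_{m,s}$, integrate over $\mathbb R$ using (4), and sum over the values of $(m,s)$. Since $s\lambda=c_{jk}$, this proves (a).

**Step 3: Part (b).** The contribution of $(j,k)$ to the density of $B\mapsto\mathbb E[r^2\mathbf 1\{F\in B\}]$ is
$$\pi_k\,\varphi_{m,s}\bigl[(\lambda t+\rho)^2G_0+2(\lambda t+\rho)G_1+G_2\bigr].$$
On a chamber, this equals $t^2\pi_k\lambda^2\varphi_{m,s}G_0$ modulo $\mathcal A+t\mathcal A$. The contribution of $M$ lies in $\mathcal A+t\mathcal A$, by the computation in Step 2. Lemma 3 now gives
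$$\sum_{j,k}\pi_k\lambda^2\varphi_{m,s}G_0=0$$
on every chamber. Integrating yields $\sum_{j,k}\pi_k\lambda^2\,\mathbb P_k(P_j)=0$. Hence every $\lambda$ is zero. ∎

### Theorem 5 (Calibration rigidity)

After an affine change of variables, $Z\sim\mathcal N(0,I)$. Write $L(Z)=\mathbb E[Y\mid Z]=\beta\cdot Z+c$ and $r=L-F$. The tower property gives $\mathbb E[r\mid F]=0$.

Let $a_j$ be the gradient of $F$ on $P_j$. Lemma 4(a), with a single component, reads
$$\sum_j(\beta-a_j)\cdot a_j\ \mathbb P(Z\in P_j)=0.$$
Therefore
$$\mathbb E|\nabla F|^2=\beta\cdot\mathbb E\nabla F=\operatorname{Cov}(L,F)=\operatorname{Var}F.$$
The second equality is Gaussian integration by parts, which applies because $F$ is Lipschitz. The third follows from $\mathbb E[r\mid F]=0$.

Let $F=\sum_{n\ge0}H_n$ be the Hermite expansion, with $H_n$ the part of degree $n$. Then
$$\operatorname{Var}F=\sum_{n\ge1}\|H_n\|_2^2,\qquad\mathbb E|\nabla F|^2=\sum_{n\ge1}n\|H_n\|_2^2.$$
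Equality forces $H_n=0$ for $n\ge2$. So $F$ agrees almost everywhere with an affine function, and by continuity it agrees everywhere. ∎

### Theorem 6 (Recovery)

The noise is centred and independent of $Z_1$, so $f^*$ is calibrated in every environment. It is therefore feasible.

Let $f$ be feasible and put $F=f\circ S$, a PWA function. By Lemma 1 it is calibrated in the Gaussian environment, where $\mathbb E[Y\mid Z]$ is affine. Theorem 5 gives $F(z)=a\cdot z+b$ on all of $\mathbb R^d$.

Calibration in each training environment gives (3), so $a\in\{0,\gamma\}$. If $a=\gamma$, then (3) gives $b=0$, and $f=f^*$. Otherwise $a=0\ne\gamma$, and
$$R_e(f)=R_e(f^*)+\mathbb E_e(\gamma\cdot Z-b)^2>R_e(f^*).\qquad∎$$

### Proposition 7 (Genericity)

**(a)** Fix $(a,b)$ with $a\notin\{0,\gamma\}$. The first expression in (3) is a nonconstant affine function of $\mu_e$ alone. The second does not involve $\mu_e$. It is a nonconstant affine function of $\Sigma_e$, because the symmetric part of $a(\gamma-a)^\top$ is nonzero. The $2N$ equations therefore have independent differentials.

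Their solution set in $\{(a,b):a\notin\{0,\gamma\}\}\times\Theta^N$ is thus empty or a smooth manifold of dimension
$$d+1+\dim\Theta^N-2N.$$
For $N\ge\lceil d/2\rceil+1$, this is less than $\dim\Theta^N$. The projection of the manifold to $\Theta^N$ is then a null set, and (MGP) holds outside it.

**(b)** Apply the same argument to the $N$ covariance equations, with unknown $a\notin\{0,u\}$. The projection is null when $N>d$. ∎

### Proposition 8 (Sharpness)

**Step 1: A spurious solution.** Choose a unit vector $\delta\in\{0\}\times\mathbb R^{d_2}$, and put $a=\gamma+\delta$ and $b=0$. Equations (3) hold when $\mu_e\perp\delta$ and $(\Sigma_e,\kappa_e)=(I,\delta)$. At this point,
$$a^\top\Sigma_ea>\gamma^\top\Sigma_e\gamma.\tag{5}$$

**Step 2: Making it regular.** Define two linear functions of $(\Sigma,\kappa)$:
$$c=a^\top\bigl(\Sigma(\gamma-a)+\kappa\bigr),\qquad h=\Sigma(\gamma-2a)+\kappa.$$
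The gradients of (3) with respect to $(a,b)$ are $-(\mu_e,1)$ and $(h_e,0)$.

We claim that $(\Sigma,\kappa)\mapsto(h,c)$ maps onto $\mathbb R^{d+1}$ when $\Sigma$ ranges over all symmetric matrices. Suppose that $x\cdot h+\tau c$ vanishes identically. Taking $\Sigma=yy^\top$ and $\kappa=0$ gives
$$(x\cdot y)\bigl((\gamma+2\delta)\cdot y\bigr)+\tau\bigl((\gamma+\delta)\cdot y\bigr)(\delta\cdot y)=0\quad\text{for all }y.$$
Since $\gamma$ and $\delta$ are independent, we may choose $y$ with $\gamma\cdot y=-2$ and $\delta\cdot y=1$. This gives $\tau=0$, and the identity then gives $x=0$. The claim follows.

Consequently, $h$ restricts to an open map from the hyperplane $c=0$ to $\mathbb R^d$. Take $\mu_1=0$ and independent vectors $\mu_2,\dots,\mu_N\in\delta^\perp$. Since $2N-1\le d$, we can choose $(\Sigma_e,\kappa_e)$ near $(I,\delta)$ in that hyperplane so that $\mu_2,\dots,\mu_N,h_1,\dots,h_N$ are independent. The $2N$ gradients are then independent, and (5) still holds.

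**Step 3: Perturbation.** By the implicit function theorem, all nearby moment tuples admit a nearby solution $(a,b)$ of (3) that satisfies (5). In Gaussian environments, (3) implies calibration, so this predictor is feasible. Its risk is
$$\operatorname{Var}_eY-a^\top\Sigma_ea<\operatorname{Var}_eY-\gamma^\top\Sigma_e\gamma=R_e(f^*).\qquad∎$$

### Proposition 9 (No finite number suffices)

Let $p_e$ be the density of $Z$, and let
$$\eta_e(z)=\mathbb E_e[\varepsilon\mid Z=z]=\kappa_e^\top\Sigma_e^{-1}(z-\mu_e).$$
Consider the map
$$\Psi(f)=\Bigl(\mathbb E_e[Y-f],\ \mathbb E_e[(Y-f)f],\ R_e(f)-R_e(f^*)\Bigr)_{e\le N}\in\mathbb R^{3N}.$$
It vanishes at $f^*$. Its derivative there in a PWA direction $h$ consists of the integrals of $h$ against the $3N$ functions
$$-p_e,\qquad(\eta_e-\gamma\cdot z)\,p_e,\qquad-2\eta_e\,p_e.\tag{6}$$

These functions are linearly independent. First, $\eta_e$ and $\gamma\cdot z$ are nonconstant, and their covariance under $p_e$ is $\gamma\cdot\kappa_e=0$. So $1,\eta_e,\gamma\cdot z$ are independent for each $e$.

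Next, suppose that $\sum_eL_ep_e=0$ with each $L_e$ affine. Through any given point there is a line on which the functions $\log p_e$ have pairwise nonconstant differences. On this line, Lemma 3 with the empty word shows that every $L_e$ vanishes. Hence $L_e=0$ everywhere.

Compactly supported PWA functions are uniformly dense in $C_c(\mathbb R^d)$, so no nonzero combination of (6) annihilates them all. Thus there are PWA functions $h_1,\dots,h_{3N}$ for which the polynomial map
$$x\mapsto\Psi\Bigl(f^*+\sum_ix_ih_i\Bigr)$$
has invertible derivative at $0$. By the inverse function theorem, it takes the value $(0,0,-\tau)_{e\le N}$ for some $\tau>0$. ∎

### Theorem 10 (Recovery without labels)

Within one environment, every component makes $\varepsilon$ independent of $Z_1$ and gives it the same centred law. So $\varepsilon$ is independent of $Z_1$ under the mixture too. It follows that $f^*$ is variance-calibrated, with constant $v_e$.

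The function $g$ has finitely many gradients $u$. Discard the union of the corresponding null sets of Proposition 7(b), applied to the components.

Let $f$ be variance-calibrated. Put
$$V=(Z,\varepsilon),\qquad F=f\circ S,\qquad r=g+\varepsilon-F,\qquad M_e=v_e\circ S.$$
Choose common cells $P_j\times\mathbb R$ for all these functions. The tower property gives $\mathbb E_e[r^2-M_e\mid F]=0$. Let $a_j$ and $u_j$ be the gradients of $F$ and $g$ on $P_j$. Lemma 4(b), applied in each environment, gives
$$a_j^\top\bigl(\Sigma_k(u_j-a_j)+\kappa_k\bigr)=0\quad\text{for all cells }j\text{ and all components }k.$$
Hence $a_j\in\{0,u_j\}$, and $\nabla_{z_2}F=0$ almost everywhere. Since $F$ is Lipschitz, it depends on $z_1$ alone. Therefore
$$R_e(f)=R_e(f^*)+\mathbb E_e(F-g)^2.$$
By continuity and full support, the last term vanishes only when $F=g$. ∎

### Proposition 11 (Stability)

Every subsequence has a further subsequence along which the parameters converge. Along it, $f_n$ converges pointwise to a PWA function $f$. Bounded parameters give $|f_n(x)|\le C(1+|x|)$, so the convergence also holds in $L^2$ in every environment.

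The risks are continuous in $L^2$. So are the calibration errors, because
$$|\operatorname{Cal}_e(f_n)-\operatorname{Cal}_e(f)|\le\bigl(1+\|Y-f\|_2\bigr)\|f_n-f\|_2.$$
Thus $\Delta(f)=0$. By Lemma 1, $f$ is feasible, and its total risk is at most that of $f^*$. Theorem 6 gives $f=f^*$. Every subsequence therefore has a further subsequence converging to $f^*$, which proves the claim. ∎

## B Gaussian sections and linear independence

### Lemma 2 (Gaussian sections)

We use induction on $n$. For $n=0$, the function $G_0$ is the indicator of a possibly empty interval, and $G_1=G_2=0$. Now let $n\ge1$.

**Step 1: Distinct hyperplanes.** A constraint with $\nu_i=0$ restricts only $t$. After subdividing $\mathbb R$, it either holds throughout an interval or makes $K(t)$ empty there. Normalize the other constraints so that $|\nu_i|=1$.

Subdivide again so that every $\ell_i\pm\ell_j$ has constant sign, possibly zero. Among constraints with the same normal, keep a single one with the smallest right side. If $\nu_i=-\nu_j$ and $\ell_i+\ell_j\le0$, then $K(t)$ is null and every $G_p$ vanishes. We may therefore assume that the bounding hyperplanes are pairwise distinct throughout the interval.

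**Step 2: Facet formulas.** Let $U_i$ be the projection of $U$ onto $\nu_i^\perp$, and put
$$K_i(t)=\{u\in\nu_i^\perp:\ell_i(t)\nu_i+u\in K(t)\},\qquad G_p^i(t)=\mathbb E\bigl[(\beta\cdot U_i)^p\mathbf 1\{U_i\in K_i(t)\}\bigr].$$
Each $K_i$ is a moving polyhedron of the same form in dimension $n-1$. With $\varphi$ the standard normal density, we have
$$G_0'=\sum_i\ell_i'\,\varphi(\ell_i)\,G_0^i,\tag{7}$$
$$G_1=-\sum_i(\beta\cdot\nu_i)\,\varphi(\ell_i)\,G_0^i,\tag{8}$$
$$G_2=|\beta|^2G_0-\sum_i(\beta\cdot\nu_i)\,\varphi(\ell_i)\bigl[(\beta\cdot\nu_i)\,\ell_i\,G_0^i+G_1^i\bigr].\tag{9}$$

To obtain (7), regard $\mathbb P(\nu_j\cdot U\le b_j\text{ for all }j)$ as a function of $b$. Conditioning on $\nu_i\cdot U$ shows that its $i$th partial derivative is $\varphi(b_i)$ times the Gaussian measure of the $i$th facet. These partial derivatives are continuous wherever the hyperplanes are distinct, so the chain rule applies.

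Equations (8) and (9) are the divergence theorem on $K(t)$ for the fields $\beta\varphi_n(u)$ and $\beta(\beta\cdot u)\varphi_n(u)$, where $\varphi_n$ is the density of $U$. If $K(t)$ has empty interior, distinctness of the hyperplanes makes every $K_i(t)$ null, and both equations read $0=0$.

**Step 3: Induction.** After further subdivision, $G_0^i\in\mathcal J$ and $G_1^i\in\mathcal A$. If $\ell_i$ is constant, its term in (7) vanishes. Otherwise $\varphi(\ell_i)$ is a multiple of $e^{-q}$ for some $q\in\mathcal Q$. Integrating (7) gives $G_0\in\mathcal J$. Then (8) gives $G_1\in\mathcal A$, and (9) gives $G_2\in\mathcal A+t\mathcal A$. ∎

### Lemma 3 (Independence)

The functions are entire, so a relation on an interval holds everywhere. Let $A\subset\mathcal Q$ be the finite set of letters and nonzero exponents in a given relation. Let $\Lambda$ be the additive group generated by $A$. Let $\mathcal K$ be the field of meromorphic functions generated by $\mathbb R(t)$ and the $e^{-q}$ with $q\in\Lambda$. This field is closed under differentiation.

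**Step 1: The functions $e^{-q}$, $q\in\Lambda$, are independent over $\mathbb R(t)$.** Distinct elements of $\Lambda$ differ by a nonconstant polynomial. Among finitely many of these exponentials, one therefore dominates all the others at least exponentially as $t\to+\infty$. Its coefficient in any relation must vanish, and induction finishes the argument.

**Step 2: If $y\in\mathcal K$ and $y'=\sum_{q\in A}c_qe^{-q}$ with constant $c_q$, then every $c_q$ is zero.** The group $\Lambda$ is finitely generated and torsion-free, so it has a basis $p_1,\dots,p_r$. By Step 1, the functions $x_i=e^{-p_i}$ are algebraically independent over $\mathbb R(t)$. Hence $\mathcal K$ embeds in the iterated Laurent series field $\mathbb R(t)((x_1))\cdots((x_r))$.

Differentiate such series term by term, using
$$(\rho e^{-q})'=(\rho'-q'\rho)e^{-q}.$$
This defines a derivation. It agrees with ordinary differentiation on Laurent polynomials, and hence on $\mathcal K$ by the quotient rule. For $q\in A$, the coefficient $\rho\in\mathbb R(t)$ of $e^{-q}$ in $y$ thus satisfies
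$$\rho'-q'\rho=c_q.$$
A complex pole of $\rho$ would give the left side a pole, so $\rho$ is a polynomial. If $\rho\ne0$, the left side has degree $\deg\rho+1\ge1$, since $\deg q'=1$. Therefore $\rho=0$ and $c_q=0$.

**Step 3: The $J_\omega$, for words over $A$, are independent over $\mathcal K$.** Order words by length and then lexicographically. Suppose there is a nontrivial relation $\sum_\omega y_\omega J_\omega=0$. Choose one whose largest word $\omega^*$ is as small as possible, and normalize it so that $y_{\omega^*}=1$. The word $\omega^*$ is nonempty, since $J_\varnothing=1$. Differentiation gives
$$\sum_\omega\Bigl(y_\omega'+\sum_{q\in A}y_{q\omega}e^{-q}\Bigr)J_\omega=0.$$
Only words smaller than $\omega^*$ occur here. By minimality, every coefficient vanishes.

For words of the same length as $\omega^*$, this says that $y_\omega$ is constant. Write $\omega^*=q^*\xi$. The coefficient of $J_\xi$ gives
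$$y_\xi'=-\sum_{q\in A}y_{q\xi}\,e^{-q}.$$
The coefficients on the right are constants, and $y_{q^*\xi}=1$. This contradicts Step 2.

In the original relation, the coefficient of each $J_\omega$ therefore vanishes. Step 1 then shows that the coefficient of each $t^pe^{-q}J_\omega$ vanishes. ∎

## C Worked examples

**Example 1 (The motivating example of IRM).** In Example 1 of [2], $Y=Z_1+\varepsilon$ and $Z_2=Y+\zeta$. The variables $Z_1,\varepsilon,\zeta$ are independent centred Gaussians with variances $s,s,1$. The second equation of (3) is
$$s\bigl[a_1+2a_2-(a_1+a_2)^2-a_2^2\bigr]=a_2^2.$$
Two distinct values of $s$ force $a_2=0$ and $a_1\in\{0,1\}$, so (MGP) holds. With these two environments, IRM over all ReLU networks returns $Z_1$. This remains true under any PWA observation map from which a ReLU network can compute $Z_1$.

**Example 2 (Continuity is needed).** Let $Z\sim\mathcal N(0,1)$ and $\mathbb E[Y\mid Z]=Z$. The function $\sqrt{2/\pi}\,\operatorname{sign}(z)$ has two affine pieces and is calibrated.

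**Example 3 (Piecewise affinity is needed).** Let $Z\sim\mathcal N(0,I_2)$ and $\mathbb E[Y\mid Z]=Z_1$, and put $T=Z_1+\tanh Z_2$. The predictor $\mathbb E[Z_1\mid T]$ is smooth and calibrated. It is nonconstant because $\operatorname{Cov}(Z_1,T)=1$. It is constant on the curved level sets of $T$, so it is not affine.

**Example 4 (The latent law matters).** Let $Z$ be uniform on $[-1,1]$ and $\mathbb E[Y\mid Z]=Z$. Define the PWA function
$$F(z)=\begin{cases}z/3+2/9,&z\le-1/3,\\-z/3,&|z|\le1/3,\\z/3-2/9,&z\ge1/3.\end{cases}$$
A level $t\in(-1/9,1/9)$ has the three preimages $3t-2/3$, $-3t$ and $3t+2/3$. They are equally likely and average to $t$. So $F$ is calibrated but not affine.
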